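\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\IC{\mathcal{IC}}
\def\cc{\textsc{cc}}
\def\qa{\textsc{qa}}
\def\memb{\textsc{mp}}
\def\ov{\textsc{overlap}}
\def\eps{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}
\begin{frontmatter}

\title{Consistency Checking in Probabilistic Databases is NP-Complete\\ under One Key with a Pairwise Violation Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study probabilistic databases in which only the marginal probabilities of the tuples are known, and in which a denial constraint carries a probability $\pi$: each minimal set of tuples violating it may be present with probability at most $1-\pi$.
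Flesca, Furfaro and Parisi proposed this extension of their framework, and left open whether their polynomial-time results for one functional dependency survive it.
We show that they do not, unless $P=NP$.
For every fixed rational $\pi\in(0,1)$, with tuple probabilities written in binary, \emph{consistency checking} is $NP$-complete under any single non-trivial functional dependency, even a key.
Equivalently, it is $NP$-complete to decide whether given numbers are the probabilities of events every two of which intersect with probability at most $1-\pi$.
In the same setting, \emph{query evaluation} is $NP$-hard under Turing reductions for a projection-free query over consistent databases.
In contrast, consistency checking remains polynomial for join-free constraints, for one binary constraint between two distinct relations, and for one functional dependency per relation when the number of distinct tuple probabilities is bounded.
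\end{abstract}

\end{frontmatter}

\section{Introduction}
A probabilistic database (PDB) assigns a probability to each of its tuples.
If the tuples are not assumed to be independent, many distributions over the possible worlds agree with these probabilities, and integrity constraints rule out some of them.
Flesca, Furfaro and Parisi~\cite{FFP} developed this view for denial constraints.
They studied whether any distribution remains (consistency checking), and how the probability of a query answer ranges over those that remain (query evaluation).
Both problems are hard in general, but keys are easy: a PDB is consistent with a key exactly when, for each key value, the probabilities of the tuples having that value add up to at most $1$.
More generally, with one functional dependency (FD) per relation, consistency checking and projection-free queries take polynomial time~\cite[Theorems~9 and~14]{FFP}.

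Constraints learned from data usually have exceptions.
For this reason, Section~6.2 of~\cite{FFP} lets a constraint carry a probability $\pi$, so that each group of tuples that it forbids may occur with probability at most $1-\pi$.
That section leaves two questions open.
The first is whether the syntactic classes of constraints with tractable consistency checking stay tractable.
The second is whether query evaluation stays tractable under one FD per relation.

In this paper, we show that, unless $P=NP$, both questions have a negative answer already for one key, and for every rational $\pi$ strictly between $0$ and $1$.
This may be unexpected, because a key offers no graph in which to encode a hard problem: all the tuples with the same key value are in conflict, and every conflict has the same bound.
The hardness comes from the arithmetic of the tuple probabilities, as the following example suggests.

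\subsection*{Motivating Example}
The relation \emph{Owner}$^p$(\emph{Plate, Person, P}) of Figure~\ref{fig:owner} lists four candidate owners of a car.
Joint ownership is possible, so \emph{Plate} is declared to be a key with probability $\frac34$ only.
Thus any two of the tuples may be true together with probability at most $\frac14$.
We write $X_i\in\{0,1\}$ for the truth value of $t_i$.

\begin{figure}[h]
\centering\small
\begin{tabular}{l|c|c|c|}
\cline{2-4}
 & \textbf{\textit{Plate}} & \textbf{\textit{Person}} & \textbf{\textit{P}}\\
\cline{2-4}
$t_1$ & AX17 & Ada & $p_1$\\
$t_2$ & AX17 & Ben & $p_2$\\
$t_3$ & AX17 & Cleo & $p_3$\\
$t_4$ & AX17 & Dan & $p_4$\\
\cline{2-4}
\end{tabular}
\caption{An instance of \emph{Owner}$^p$}
\label{fig:owner}
\end{figure}

\noindent
\textbf{\textit{Case 1 (The probabilities impose an equation):}} $p_1=\frac34$; $p_2=p_3=p_4=\frac12$.\\
Let $Z=2X_1+X_2+X_3+X_4$.
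Then $\Ex Z=3$, and the key gives $\Ex Z^2\le\frac92+\frac{18}{4}=9$.
Hence $Z$ has variance zero, and every world of positive probability solves the subset-sum equation $2X_1+X_2+X_3+X_4=3$.
The solutions are $\{t_1,t_2\}$, $\{t_1,t_3\}$, $\{t_1,t_4\}$ and $\{t_2,t_3,t_4\}$.
Giving probability $\frac14$ to each of them shows that the PDB is consistent.\\[4pt]
\textbf{\textit{Case 2 (Integrality causes inconsistency):}} $p_1=p_2=p_3=p_4=\frac47$.\\
Now $Z=X_1+X_2+X_3+X_4$ has mean $\frac{16}{7}$, and the key bounds its variance by $\frac{3}{49}$.
A real random variable could meet these requirements.
However, an integer one with this mean has variance at least $\frac27\cdot\frac57=\frac{10}{49}$, so the PDB is inconsistent.

\subsection*{Main contribution}
Fix a non-trivial FD over infinite attribute domains, with a rational probability $\pi\in(0,1)$.
Tuple probabilities are rationals written in binary.
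We prove two lower bounds.
\begin{enumerate}
\item[$1)$] \emph{\underline{Consistency checking}} is $NP$-complete, even if all the tuples are pairwise in conflict (Theorem~\ref{theo:fd}).
The core of this result is a statement about events (Theorem~\ref{theo:overlap}): for every fixed rational $\eps\in(0,1)$, it is $NP$-complete to decide whether there are events of given probabilities $p_1,\dots,p_m$ whose pairwise intersections all have probability at most $\eps$.
The proof also strengthens Pitowsky's theorem that membership in the correlation polytope is $NP$-complete~\cite{Pit91}, by showing that it holds when all the pairwise probabilities are equal (Corollary~\ref{cor:cor}).
\item[$2)$] \emph{\underline{Query evaluation}} is $NP$-hard under Turing reductions for a projection-free query with two atoms, even if the PDB is known to be consistent (Theorem~\ref{theo:query}).
\end{enumerate}
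Both bounds hold for every set of FDs in which some FD of probability less than $1$ is not implied by those of probability~$1$.
We complement them with simple arguments showing that consistency checking stays polynomial for:
\begin{enumerate}
\item[$A)$] any fixed set of join-free probabilistic constraints, where projection-free queries are tractable too;
\item[$B)$] one binary probabilistic constraint between two distinct relations;
\item[$C)$] one probabilistic FD per relation, if the number of distinct tuple probabilities is bounded.
\end{enumerate}
By $C)$, the hardness of one FD disappears when probabilities have a fixed number of digits.

\section{Fundamental notions}

\subsection{Databases and constraints}
We follow the terminology of~\cite{FFP}, and assume that attribute domains are infinite.
A \emph{denial constraint} is a universally quantified formula $\neg[R_1(\vec x_1)\wedge\dots\wedge R_k(\vec x_k)\wedge\phi]$, where $\phi$ is a conjunction of comparisons.
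It is \emph{binary} if $k=2$.
It is \emph{join-free} if distinct relation atoms share no variable and every comparison involves a constant.
A \emph{conflicting set} of a constraint is an inclusion-minimal set of tuples violating it.

An FD $\mathcal X\to\mathcal Y$ is the binary constraint violated by two tuples of a relation that agree on the attributes $\mathcal X$ but not on the attributes $\mathcal Y$.
It is \emph{non-trivial} if $\mathcal Y\not\subseteq\mathcal X$, and a \emph{key} if $\mathcal X\cup\mathcal Y$ contains all the attributes.
For FDs, the conflicting sets are the edges of the \emph{conflict graph}.

\subsection{Moments of integer random vectors}
Unless otherwise stated, random vectors have finite support.
A \emph{moment pair} $(\mu,\Gamma)$ consists of a vector in $\R^n$ and a symmetric $n\times n$ matrix.
It is \emph{realized on} a subset of $\R^n$ if some random vector with values in that subset has mean $\mu$ and covariance matrix $\Gamma$.
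The \emph{distance} between two pairs is the largest absolute difference between corresponding entries.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\succeq$ for the positive semidefinite order, $\one$ for the all-ones vector, and $\uv_j$ for the unit vectors.

We use two standard facts.
The first turns random counts into random sets, and follows by conditioning on the counts.

\begin{fact}\label{fact:sym}
Let a finite set be partitioned into classes of sizes $m_h$, and let $Y$ be a random vector with $Y_h\in\{0,\dots,m_h\}$.
Given $Y$, select a uniformly random $Y_h$-subset of each class $h$, independently for different classes.
Then an element of class $h$ is selected with probability $\Ex Y_h/m_h$.
Two distinct elements of classes $h$ and $h'$ are both selected with probability $\Ex[Y_hY_{h'}]/(m_hm_{h'})$ if $h\ne h'$, and $\Ex[Y_h(Y_h-1)]/(m_h(m_h-1))$ if $h=h'$.
\end{fact}

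The second is a rounding rule whose variance does not depend on the number being rounded.
It is known in signal processing as quantization with triangular dither~\cite{GS93}.

\begin{fact}\label{fact:round}
Let $z=i+d$, with $i\in\Z$ and $|d|\le\frac12$.
The random variable taking the values $i-1$, $i$, $i+1$ with probabilities $\frac12(\frac12-d)^2$, $\frac34-d^2$, $\frac12(\frac12+d)^2$ has mean $z$ and variance $\frac14$, and differs from $z$ by at most $\frac32$.
\end{fact}

\section{PDBs under probabilistic constraints}

\subsection{Possible worlds and models}
A PDB $D^p$ is a finite set of tuples $t$, each with a rational probability $p(t)$ written in binary.
A \emph{possible world} is a subset $\omega$ of these tuples.
An \emph{interpretation} is a distribution on the possible worlds with $\Pr[t\in\omega]=p(t)$ for all $t$.
A \emph{probabilistic constraint} is a denial constraint together with a rational $\pi\in(0,1]$; it is \emph{certain} if $\pi=1$.

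\begin{definition}[Model]\label{def:model}
An interpretation of $D^p$ is a \emph{model} w.r.t.\ a set $\IC$ of probabilistic constraints if $\Pr[e\subseteq\omega]\le1-\pi$ whenever $e$ is a conflicting set of a constraint of $\IC$ having probability $\pi$.
The PDB is \emph{consistent} if it has a model.
\end{definition}

This is the semantics of the construction in~\cite[Section~6.2]{FFP}.
There, each conflicting set $e$ receives a fresh tuple of probability $\pi$, and the enlarged set is forbidden.
The fresh tuple can avoid the event $e\subseteq\omega$ exactly when that event has probability at most $1-\pi$.

Deleting tuples from worlds never increases $\Pr[e\subseteq\omega]$.
Hence a consistent PDB stays consistent if its probabilities are lowered.\\[-4pt]

\noindent
\textbf{Remark 1.}
One could instead require that the constraint \emph{as a whole} hold with probability at least $\pi$.
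Our lower bounds do not concern this reading.
For a single constraint, it amounts to the consistency of the probabilities $\max\{0,p(t)-1+\pi\}/\pi$ under the corresponding certain constraint, since a part of the probability space of size $1-\pi$ can be filled freely.

\subsection{Modeling a key as a bound on overlaps}
Consider $m$ tuples that pairwise violate a key of probability $1-\eps$.
Their consistency is the following problem, in which $\eps$ is fixed and the input is just a list of numbers.

\begin{definition}[$\ov(\eps)$]
Given rationals $p_1,\dots,p_m\in[0,1]$, decide whether there is a random vector $X\in\{0,1\}^m$ with $\Ex X_i=p_i$ for all $i$, and $\Ex[X_iX_j]\le\eps$ for all $i\neq j$.
\end{definition}

We call $\Ex[X_iX_j]$ the \emph{overlap} of $i$ and $j$.
For $\eps=0$ the answer is positive iff $\sum_ip_i\le1$, and for $\eps=1$ it is always positive.

\section{Consistency checking}
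The \emph{consistency checking problem} (\cc) asks whether a given PDB is consistent.
The schema and $\IC$, including the probabilities of the constraints, are fixed.
As observed in~\cite{FFP}, \cc\ is in $NP$.
Indeed, the models are the non-negative solutions of polynomially many linear constraints.
So, if there is a model, there is one with polynomial support, and a guessed support can be checked by linear programming~\cite{GKP88}.

Our main result says that $0$ and $1$ are the only easy values of $\eps$, unless $P=NP$.

\begin{theorem}[Complexity of \ov]\label{theo:overlap}
For every rational $\eps\in(0,1)$, $\ov(\eps)$ is $NP$-complete under polynomial-time many-one reductions.
\end{theorem}

The proof is given in Section~\ref{sec:hard}.
We first derive its consequence for FDs.

\begin{theorem}[Complexity of \cc]\label{theo:fd}
Let $\IC$ be a set of probabilistic FDs, one of which is not implied by the certain FDs of $\IC$.
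Then \cc\ is $NP$-complete, even for PDBs whose conflict graph is a clique.
In particular, this holds if $\IC$ consists of one non-trivial FD of probability $\pi\in(0,1)$.
\end{theorem}
\begin{proof}
Let $\mathcal X\to\mathcal Y$ be such an FD, over a relation $R$.
Let $\mathcal X^+$ be the closure of $\mathcal X$ under the certain FDs, so that $\mathcal Y\not\subseteq\mathcal X^+$.
Take tuples $t_1,\dots,t_m$ of $R$ that agree on $\mathcal X^+$ and are pairwise different on every other attribute.
Two of them violate an FD of $R$ iff $\mathcal X^+$ contains its left-hand side but not its right-hand side.
Thus all the pairs violate the same FDs.
These include $\mathcal X\to\mathcal Y$, and none of them is certain.
Let $\pi^*\in(0,1)$ be the largest of their probabilities.
With $p(t_i)=p_i$, the PDB is consistent iff $p_1,\dots,p_m$ is a positive instance of $\ov(1-\pi^*)$.
\end{proof}

If the hypothesis of Theorem~\ref{theo:fd} fails, the FDs that are not certain can be dropped without changing the models.
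So the theorem covers every set of FDs in which the probabilities play a role.

\subsection{Hardness arising from a single key}\label{sec:hard}

\subsubsection{Notation and preliminary results}
Fix a rational $\eps\in(0,1)$, and let $q=\sqrt\eps$.
The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on $\eps$ only, and ``$N$ large'' means that $N$ exceeds a constant depending on $\eps$ only.
The four lemmas below are proved in the appendix.

The first lemma generalizes Case~1 of the motivating example.
It gives probabilities $p_i$ and a common overlap $\lambda$ under which $\sum_ia_iX_i$ would have mean $b$ and variance zero.

\begin{lemma}\label{lem:critical}
Let $a_1,\dots,a_m$ be positive integers with sum $A$ and maximum $W$, and let $b$ be a real number with $2W\le b\le A$.
Define
\begin{equation}\label{eq:critical}
S=\sum_{i=1}^m\frac{a_i}{b-a_i},\qquad
\lambda=\frac{b}{A+(A-b)S},\qquad
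p_i=\lambda\,\frac{A-a_i}{b-a_i}.
\end{equation}
Then:
\begin{enumerate}
\item[$i)$] $\sum_ia_ip_i=b$, and $a_ip_i+\lambda(A-a_i)=bp_i$ for all $i$;
\item[$ii)$] $(1-W/b)(b/A)^2\le\lambda\le(b/A)^2$, and $|p_i-\sqrt\lambda|\le2W/b$ for all $i$.
\end{enumerate}
\end{lemma}

Two obstacles prevent a direct reduction from subset sum.
First, a model needs much more than one solution of the equation: it needs a distribution on solutions with all its first and second moments prescribed.
Second, $\lambda$ is determined by the weights and the target, whereas $\eps$ is fixed in advance.

For the first obstacle, we start from a moment problem whose hardness tolerates small errors in both directions.

\begin{lemma}\label{lem:gap}
Given a graph $G$, one can in polynomial time either conclude that $G$ is not $3$-colorable, or compute integers $1\le n\le r$, polynomially bounded in the size of $G$, and a rational moment pair $(\mu,\Gamma)$ with the following properties.
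We have $\mu\in[0,1]^n$, the eigenvalues of $\Gamma$ lie in $[1/r,r]$, and:
\begin{enumerate}
\item[$i)$] if $G$ is $3$-colorable, every pair within distance $1/r$ of $(\mu,\Gamma)$ is realized on $\{-1,0,1\}^n$;
\item[$ii)$] otherwise, no such pair is realized on $\Z^n$.
\end{enumerate}
\end{lemma}

Next, a change of coordinates moves the information about $G$ out of the moments and into a single congruence.
It uses the idea of Paz and Schnorr~\cite{PS87} of approximating a lattice by one with a cyclic quotient.
The moments that remain are those of $n$ independent binomial counts, namely
\[
\mathcal B_L=\big(qL\one,\ q(1-q)L\,I\big).
\]

\begin{lemma}\label{lem:cyclic}
From $n,r,\mu,\Gamma$ as in Lemma~\ref{lem:gap}, one can compute in polynomial time a polynomially bounded integer $L$ with $q(1-q)L\ge100$, integers $M\ge1$ and $b_0$, and a vector $w\in\{1,\dots,M\}^n$, such that the set $\Lambda=\{K\in\Z^n: w\cdot K\equiv b_0\pmod M\}$ satisfies:
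\begin{enumerate}
\item[$i)$] if $G$ is $3$-colorable, every pair within distance $1$ of $\mathcal B_L$ is realized on $\Lambda\cap[0,L]^n$;
\item[$ii)$] otherwise, no such pair is realized on $\Lambda$.
\end{enumerate}
\end{lemma}

To turn the congruence into an equation, we add many weights of the form $2^jM$.
They also remove the second obstacle, since small changes in their multiplicities bring $\lambda$ extremely close to $\eps$.

\begin{lemma}\label{lem:tune}
Let $n,L,M,w,b_0$ be as in Lemma~\ref{lem:cyclic}, let $N\ge nL$ be a large integer, and let $J=\lceil\log_2(N^3M^2)\rceil$.
In time polynomial in $N$ and in the size of $G$, one can compute integers $b\equiv b_0\pmod M$ and $N_0,\dots,N_J$, with $|N_j-N|\le135$, for which the following holds.
The list consisting of $L$ copies of each $w_i$ and $N_j$ copies of each $2^jM$ satisfies, together with $b$, the hypothesis of Lemma~\ref{lem:critical}, and the values~\eqref{eq:critical} satisfy
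\begin{equation}\label{eq:tuned}
0\le\eps-\lambda\le\frac1{NA^2},\qquad p_i=q+O(1/N)\quad\text{for all }i.
\end{equation}
\end{lemma}

\subsubsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{theo:overlap}]
Membership in $NP$ is a special case of that of \cc.
For hardness, we reduce from \textsc{3-coloring}~\cite{GJS76}.
Given $G$, apply Lemma~\ref{lem:gap}.
If it concludes that $G$ is not $3$-colorable, output the negative instance $(1,1)$.
Otherwise apply Lemma~\ref{lem:cyclic}, and then Lemma~\ref{lem:tune} with $N$ equal to the maximum of $(nL\lceil\log_22M\rceil)^4$ and a large constant.
Then $N$ is polynomially bounded, and
\begin{equation}\label{eq:sizes}
nL\le N^{1/4},\qquad J=O(N^{1/4}).
\end{equation}
Output the numbers $p_1,\dots,p_m$ of~\eqref{eq:critical}.
They are polynomially many rationals, computable in polynomial time, and they lie in $(0,1)$ by~\eqref{eq:tuned}.

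The indices $1,\dots,m$ form $n$ \emph{encoding} classes, of weights $w_i$ and size $L$, and $J+1$ \emph{balancing} classes, of weights $2^jM$ and sizes $N_j$.
For $X\in\{0,1\}^m$, let $K=(K_1,\dots,K_n)$ and $F=(F_0,\dots,F_J)$ count the ones of $X$ in the encoding and balancing classes, respectively.
We show that the instance is positive iff $G$ is $3$-colorable.\\[-6pt]

\noindent
$(\Rightarrow)$:
Let $X$ have marginals $p_i$ and overlaps $o_{ij}\le\eps$.
Multiplying the second identity of Lemma~\ref{lem:critical}$(i)$ by $a_i$ and summing over $i$ gives $\sum_ia_i^2p_i+\lambda\sum_{i\ne j}a_ia_j=b^2$.
Since $\Ex[a\cdot X]=b$, we obtain $\Ex(a\cdot X-b)^2=\sum_{i\ne j}a_ia_j(o_{ij}-\lambda)$.
Hence, by~\eqref{eq:tuned},
\[
\Ex(a\cdot X-b)^2+\sum_{i\ne j}a_ia_j(\eps-o_{ij})=(\eps-\lambda)\sum_{i\ne j}a_ia_j\le\frac1N .
\]
Every term on the left is non-negative, and $b$ and the $a_i$ are positive integers.
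Therefore $\Pr[a\cdot X\ne b]\le1/N$, and $\eps-1/N\le o_{ij}\le\eps$ for all $i\ne j$.

The bounds on $o_{ij}$ and $p_i$ imply that the moment pair of $K$ is within distance $O(L^2/N)$ of $\mathcal B_L$.
Now condition on $a\cdot X=b$.
This changes the distribution by at most $1/N$ in total variation.
As $0\le K_i\le L$, it moves the moment pair of $K$ by at most $3L^2/N$.
By~\eqref{eq:sizes}, the conditional pair is within distance $1$ of $\mathcal B_L$ for $N$ large.
All the balancing weights are multiples of $M$, so $a\cdot X=b$ implies $K\in\Lambda$.
By Lemma~\ref{lem:cyclic}$(ii)$, $G$ is $3$-colorable.\\[-6pt]

\noindent
$(\Leftarrow)$:
Let $G$ be $3$-colorable.
We construct an $X$ with marginals $p_i$ and all overlaps exactly $\lambda$, which suffices since $\lambda\le\eps$.
For a class $h$, let $m_h$, $\alpha_h$ and $p_h$ be its size, weight and probability.
Thus $\alpha=(w,Mg)$, where $g=(1,2,\dots,2^J)$.
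Define a moment pair $(\nu,C)$, indexed by the classes, by
\[
\nu_h=m_hp_h,\qquad C_{hh'}=\delta_{hh'}\,m_h(p_h-\lambda)+\lambda m_hm_{h'}-\nu_h\nu_{h'},
\]
where $\delta_{hh'}$ is the Kronecker symbol.
By Fact~\ref{fact:sym}, it is enough to realize $(\nu,C)$ by an integer vector $(K,F)$ with $0\le K_i\le L$ and $0\le F_j\le N_j$.
We use the subscripts $K$ and $F$ for the blocks of $\nu$ and $C$.

\smallskip
\emph{Step 1: the spectrum of $C$.}
Lemma~\ref{lem:critical}$(i)$ gives $\alpha\cdot\nu=b$ and $C\alpha=0$.
For $N$ large we have $m_h\ge L$ and $p_h-\lambda\ge q(1-q)/2$, so $m_h(p_h-\lambda)\ge3$.
Hence $v^\top Cv\ge3\|v\|^2$ on the hyperplane $\nu^\perp$, and at most one eigenvalue of $C$, counted with multiplicity, is smaller than $3$.
This must be the eigenvalue $0$ of $\alpha$.
Consequently,
\begin{equation}\label{eq:spectrum}
v^\top Cv\ge3\dist(v,\R\alpha)^2\quad\text{for all }v.
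\end{equation}

\emph{Step 2: the encoding counts.}
By~\eqref{eq:tuned}, $\lambda-p_hp_{h'}=O(1/N)$ for all $h,h'$.
So $(\nu_K,C_{KK})$ is within distance $O(L^2/N)$ of $\mathcal B_L$.
For $N$ large, Lemma~\ref{lem:cyclic}$(i)$ provides a random $K\in\Lambda\cap[0,L]^n$ with exactly this moment pair.
Moreover, $\|C_{KK}-q(1-q)LI\|=O(nL^2/N)$, so $C_{KK}\succeq I$ by~\eqref{eq:sizes}.

\smallskip
\emph{Step 3: real balancing counts.}
Let $\Pi=C_{FK}C_{KK}^{-1}$, and let $H=C_{FF}-\Pi C_{KK}\Pi^\top$ be the Schur complement of $C_{KK}$.
By~\eqref{eq:spectrum},
\[
v^\top Hv=\min_u\ (u,v)^\top C\,(u,v)\ \ge\ 3\dist(v,\R g)^2 .
\]
In particular $H\succeq0$.
Taking $(u,v)=\alpha$ shows that $Hg=0$.
The first block of the equation $C\alpha=0$ gives $M\Pi^\top g=-w$.

Let $U$ be the $(J+1)\times J$ matrix with columns $2\uv_{j-1}-\uv_j$, for $1\le j\le J$.
Its columns form a basis of $g^\perp$, and $\|U\|\le3$.
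Thus $\frac14v^\top UU^\top v\le\frac94\dist(v,\R g)^2$, and $H'=H-\frac14UU^\top$ satisfies $H'\succeq0$ and $H'g=0$.
Independently of $K$, choose uniformly a column of the symmetric square root of $H'$, and multiply it by $\sqrt{J+1}$ and by a uniform sign.
The resulting vector $\xi$ has mean $0$ and covariance $H'$.
It always satisfies $g\cdot\xi=0$ and $\xi_j^2\le(J+1)H'_{jj}$.
Set
\[
\widetilde F=\nu_F+\Pi(K-\nu_K)+\xi .
\]
Then $\widetilde F$ has mean $\nu_F$ and covariance $C_{FF}-\frac14UU^\top$, and its cross-covariance with $K$ is $C_{FK}$.
Furthermore,
\[
M\,g\cdot\widetilde F=M\,g\cdot\nu_F-w\cdot(K-\nu_K)=b-w\cdot K .
\]
Since $K\in\Lambda$, the number $g\cdot\widetilde F$ is always an integer.

\smallskip
\emph{Step 4: rounding.}
Write $\widetilde F=(g\cdot\widetilde F)\,\uv_0+Uz$, with $z\in\R^J$.
Given $K$ and $\xi$, round the coordinates of $z$ independently by Fact~\ref{fact:round}, obtaining $\hat z\in\Z^J$.
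Let $F=(g\cdot\widetilde F)\,\uv_0+U\hat z$, which is an integer vector.
Given $K$ and $\xi$, the difference $F-\widetilde F$ has mean $0$ and covariance $\frac14UU^\top$.
Hence $(K,F)$ has exactly the moment pair $(\nu,C)$.

It remains to check the range of $F$.
The diagonal entries of $C_{FF}$ are $O(N)$, because $\lambda-p_h^2=O(1/N)$.
We have $\Pi\Pi^\top\preceq\Pi C_{KK}\Pi^\top\preceq C_{FF}$ and $H'\preceq C_{FF}$.
So every row of $\Pi$ has norm $O(\sqrt N)$, and $|\xi_j|=O(\sqrt{JN})$.
Also $\|K-\nu_K\|\le L\sqrt n$ and $|F_j-\widetilde F_j|\le\frac92$.
By~\eqref{eq:sizes}, every outcome satisfies
\[
F_j=qN+O\big(\sqrt N\,(L\sqrt n+\sqrt J\,)\big)=qN+O(N^{3/4}).
\]
Since $0<q<1$ and $N_j\ge N-135$, this lies in $[0,N_j]$ for $N$ large.
\end{proof}

In the positive case, the proof makes all the overlaps equal to $\lambda$.
In the negative case, it excludes even overlaps at most $\eps$.
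Membership in $NP$ being as before, we obtain the following.

\begin{corollary}\label{cor:cor}
Given rationals $p_1,\dots,p_m$ and $\lambda$, it is $NP$-complete to decide whether there are events of probabilities $p_1,\dots,p_m$ every two of which intersect with probability exactly $\lambda$.
\end{corollary}

\subsection{Tractability results}
The syntactic classes shown to be tractable in~\cite{FFP} also include join-free constraints, and binary equality-generating dependencies between two distinct relations.
These do survive the addition of probabilities.
The propositions of this section are proved in the appendix.

\begin{proposition}\label{prop:joinfree}
If all the probabilistic constraints in $\IC$ are join-free, then \cc\ is in \textit{PTIME}.
\end{proposition}

\begin{proposition}\label{prop:bipartite}
Let $\IC$ consist of one binary constraint of probability $\pi$, whose atoms have distinct relation names.
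Then a PDB is consistent iff $p(t)+p(t')\le2-\pi$ for every conflicting set $\{t,t'\}$.
\end{proposition}

Our reduction uses many distinct probabilities, all close to $\sqrt\eps$.
The next proposition shows that, unless $P=NP$, no reduction to one FD can work with boundedly many values, or with a constant gap.

\begin{proposition}\label{prop:few}
Let $\IC$ contain at most one probabilistic FD per relation, and no other constraint.
For a PDB of size $s$ with at most $k$ distinct probabilities, \cc\ is decidable in time $s^{O(k)}$.
Hence, for any PDB of size $s$ and any fixed rational $\delta\in(0,1)$, one can in time $s^{O(1/\delta)}$ either establish that it is inconsistent, or make it consistent by lowering each probability by less than $\delta$.
\end{proposition}

\section{Querying PDBs under probabilistic constraints}
Let $Q$ be a fixed conjunctive query and $D^p$ a consistent PDB.
For each answer $\vec t$ of $Q$ over the set of all the tuples of $D^p$, let $p^{\min}$ and $p^{\max}$ be the least and greatest probability of $Q(\vec t\,)$ over the models.
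As in~\cite{FFP}, the \emph{query answering problem} (\qa) is to compute these values for all the answers.
The \emph{membership problem} (\memb) is to decide, given also $\vec t$ and rationals $k_1\le k_2$, whether $p^{\min}\ge k_1$ and $p^{\max}\le k_2$.
A query is \emph{projection-free} if it has no quantified variables.

Both problems assume consistency, so they do not automatically inherit the hardness of \cc.
The next proof approaches the given PDB through a sequence of PDBs, each of which is known to be consistent before it is queried.

\begin{theorem}[Lower bound for \memb\ and \qa]\label{theo:query}
Let $\IC$ be a set of probabilistic FDs containing an FD, over a relation $R$, that is not implied by the certain FDs of $\IC$.
For the projection-free query $Q(\vec x,\vec y)=R(\vec x)\wedge R(\vec y)$, both \memb\ and \qa\ are $NP$-hard under polynomial-time Turing reductions.
The reductions query only consistent PDBs whose conflict graph is a clique.
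\end{theorem}
\begin{proof}
Since \memb\ reduces to \qa, we consider \memb.
Take $t_1,\dots,t_m$ and $\eps=1-\pi^*$ from the proof of Theorem~\ref{theo:fd}, and let $p_1,\dots,p_m$ be an instance of $\ov(\eps)$ with $m\ge2$.
For $s\in[0,1]$, let $D_s$ be the PDB with $p(t_i)=sp_i$.
Let $s^*$ be the largest $s$ for which $D_s$ is consistent; we must decide whether $s^*=1$.
The value $s^*$ is the optimum of a linear program with $O(m^2)$ constraints besides non-negativity.
Cramer's rule, applied to an optimal basic solution, gives a polynomial bound $\beta$ such that either $s^*=1$ or $s^*<1-2^{-\beta}$.

For $s<1$, say that a consistent $D_s$ \emph{passes} if every answer $(t_i,t_j)$ with $i\ne j$ has $p^{\min}<\eps-\eps(1-s)/2$.
This can be tested by $\binom m2$ calls to \memb\ with $k_2=1$.
We use two observations.
\begin{enumerate}
\item[$a)$] If $s^*=1$, then $D_s$ passes.
Indeed, use a model of $D_1$ with probability $s$, and the empty world otherwise.
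This is a model of $D_s$ whose overlaps are at most $s\eps=\eps-\eps(1-s)$.
\item[$b)$] If $D_s$ passes, then $D_{s'}$ is consistent for $s'=s+\eps(1-s)/(2m^2)$.
Indeed, choose for each pair a model minimizing its overlap, and average these $\binom m2$ models.
In the average, all the overlaps are at most $\eps-\eps(1-s)/m^2$.
Now add each $t_i$ to worlds lacking it, with total probability $(s'-s)p_i$, which is possible as $s'p_i\le1$.
Each overlap grows by at most $2(s'-s)=\eps(1-s)/m^2$.
\end{enumerate}
Let $s_k=1-(1-\eps/(2m^2))^k$.
The PDB $D_{s_0}=D_0$ is consistent.
Test $D_{s_0},D_{s_1},\dots$ in this order, and reject at the first failure, which is correct by $a)$.
By $b)$, every PDB reached is consistent.
Accept on reaching an $s_k\ge1-2^{-\beta}$, since then $s^*=1$.
This takes $O(m^2\beta)$ steps, on rationals of polynomial size.
The statement follows from Theorem~\ref{theo:overlap}.
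\end{proof}

\noindent
\textbf{Remark 2.}
Section~6.2 of~\cite{FFP} states that the tractability results based on the shape of the conflict hypergraph extend to probabilistic constraints.
For both \cc\ and \qa, those results include cliques, although the arguments given for the extension treat only hypertrees and rings (for \cc) and trees (for \qa).
By Theorems~\ref{theo:fd} and~\ref{theo:query}, cliques have to be excluded from both statements, unless $P=NP$.\\[-4pt]

For join-free constraints, the argument behind Proposition~\ref{prop:joinfree} also handles queries.

\begin{proposition}\label{prop:joinfreeqa}
If all the probabilistic constraints in $\IC$ are join-free, then \qa\ is in \textit{PTIME} for every projection-free conjunctive query.
\end{proposition}

\section{Related work}
\noindent
\emph{AI and probability setting.}
Deciding whether prescribed probabilities of events and of their intersections are compatible is a problem going back to Boole.
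Georgakopoulos, Kavvadias and Papadimitriou~\cite{GKP88} proved that probabilistic satisfiability is $NP$-complete.
The result closest to Theorem~\ref{theo:overlap} is Pitowsky's $NP$-completeness theorem for the correlation polytope~\cite{Pit91}; see also~\cite{DL97}.
More recently, Kaski, Mannila and Mohapatra~\cite{KMM26} showed that optimal bounds on a union are $NP$-hard to compute from feasible data on singletons and pairs, and Caprara et al.~\cite{CFG26} proved further hardness results for correlation polyhedra.
After complementing the worlds, Definition~\ref{def:model} becomes a case of the decomposition of marginals studied by Matuschke~\cite{Mat22}, who proves $NP$-completeness for general systems of triples.
In these hardness results, the input specifies which sets are constrained, or gives different values to different sets.
In Theorem~\ref{theo:overlap}, all the pairs are constrained by the same constant.

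Several of our tools are borrowed.
The link between variance inequalities and number partitioning underlies the gap inequalities of Laurent and Poljak~\cite{LP96}.
Lemma~\ref{lem:gap} uses the polynomial construction of $k$-wise independent variables due to Joffe~\cite{Jof74}.
Lemma~\ref{lem:cyclic} uses the lattice approximation of~\cite{PS87}, in a triangular form similar to that of Sloane, Vaishampayan and Costa~\cite{SVC11}.
The use of symmetry in Proposition~\ref{prop:few} is standard for realization problems; see, for instance,~\cite{ST20}.\\[2pt]
\emph{DB setting.}
The framework and the questions studied here come from~\cite{FFP}.
Its hardness results for \cc\ need two FDs, or a ternary constraint with joins, and encode a graph in the conflicts.
Placing a tuple inside the event of a more probable one, as we do for Propositions~\ref{prop:joinfree}, \ref{prop:few} and~\ref{prop:joinfreeqa}, is also a technique of~\cite{FFP}.

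Soft keys have been studied under other semantics, where weights define a single distribution on the worlds.
Jha, Rastogi and Suciu~\cite{JRS08} consider query evaluation in such a model.
A most probable world can be found in polynomial time for one soft key, by De Sa et al.~\cite{DIK19}, and for one soft FD, by Carmeli et al.~\cite{CGK21}.
Theorem~\ref{theo:fd} shows that the same constraints become hard when the marginals must be matched and each violation must be bounded.
Gilad, Imber and Kimelfeld~\cite{GIK23} obtain hardness for a single FD in a model with independent uncertain cells.
There, the left-hand sides of the tuples are uncertain, and there is no bound on individual violations.

\section{Conclusions and Future work}
We have answered the two questions on probabilistic constraints left open in~\cite{FFP}.
When each conflict is bounded separately and tuple probabilities are written in binary, a non-trivial FD of any rational probability in $(0,1)$ makes consistency checking $NP$-complete, and projection-free query evaluation $NP$-hard under Turing reductions.
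Consistency checking remains tractable for join-free constraints, and for one binary constraint between distinct relations.

Two problems remain.
Our reduction needs exponentially fine precision, while Proposition~\ref{prop:few} handles any constant precision $\delta$.
We do not know whether its running time can be made polynomial in $1/\delta$.
We also do not know whether Theorem~\ref{theo:query} can be strengthened to co$NP$-hardness of \memb\ under many-one reductions.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:critical}}
\begin{proof}
$(i)$ The second identity restates the definition of $p_i$.
For the first, write $p_i=\lambda\big(1+\frac{A-b}{b-a_i}\big)$.
Then $\sum_ia_ip_i=\lambda(A+(A-b)S)=b$.

$(ii)$ Let $u=W/b\le\frac12$.
Since $b\le A$, we have $\frac Ab\le\frac{A-a_i}{b-a_i}\le\frac{A}{b-W}$, that is,
\[
\frac{\lambda A}{b}\le p_i\le\frac{\lambda A}{b(1-u)} .
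\]
By $(i)$, $b/A$ is a weighted average of the $p_i$, so it lies in the same interval.
This gives $(1-u)(b/A)^2\le\lambda\le(b/A)^2\le1$.
It follows that $\sqrt{\lambda(1-u)}\le\lambda A/b\le\sqrt\lambda$.
Hence $(1-u)\sqrt\lambda\le p_i\le\sqrt\lambda/(1-u)\le(1+2u)\sqrt\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
Let $G=\langle V,E\rangle$, with $V\ne\emptyset$, and take the elements of $\F_3$ as colors.
We use vectors $y$ with $n=1+3|V|+3|E|$ coordinates, named $f$, $x_{v,c}$ and $z_{e,c}$, for $v\in V$, $e\in E$ and $c\in\F_3$.

\smallskip
\emph{A quadratic polynomial.}
Let $\ell$ range over the affine forms
\[
f,\qquad x_{v,c},\qquad x_{v,0}+x_{v,1}+x_{v,2}-1,\qquad x_{u,c}+x_{v,c}-2z_{uv,c},\qquad f+z_{uv,c},
\]
for all vertices $v$, edges $uv$ and colors $c$.
Define $\Psi=\sum_\ell\ell(\ell-1)-f$.
Suppose that $\Psi(y)<0$ for some $y\in\Z^n$.
Each $\ell(\ell-1)$ is a non-negative integer at $y$, so $f(f-1)<f$.
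Hence $f=1$, and every form takes a value in $\{0,1\}$.
Then the $x_{v,c}$ are Boolean, and every vertex $v$ has a color $c$ with $x_{v,c}=1$.
On every edge, $z_{uv,c}\le0$, so $x_{u,c}+x_{v,c}\le1$.
Thus $G$ is $3$-colorable.
In other words, if $G$ is not $3$-colorable, then $\Psi\ge0$ on $\Z^n$.

The \emph{moment matrix} of a pair $(\mu,\Gamma)$ is
\[
\Omega=\begin{pmatrix}1&\mu^\top\\ \mu&\Gamma+\mu\mu^\top\end{pmatrix}.
\]
A random $y$ realizes the pair iff $\Omega=\Ex[(1,y)(1,y)^\top]$.
Let $\Psi[\Omega]$ be obtained from $\Psi$ by replacing each monomial with the corresponding entry of $\Omega$.
This expression is linear in $\Omega$, and it equals $\Ex\Psi(y)$ when $y$ realizes the pair.

\smallskip
\emph{A moment matrix that does not depend on a coloring.}
Let $\F$ be the smallest field of characteristic $3$ with at least $|V|$ elements, and let $\gamma=|\F|^{-3}$.
A map $\chi:V\to\F_3$ determines the Boolean values $x_{v,c}=[\chi(v)=c]$ and $z_{uv,c}=x_{u,c}x_{v,c}$.
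Define $\Omega_0$ as follows.
Its entries not involving $f$ are the moments of these values under a uniformly random $\chi$.
Its entries for $f$, $f^2$, $fx_{v,c}$ and $fz_{e,c}$ are $\gamma$, $\gamma$, $\gamma/3$ and $0$, respectively.
Each entry involves at most four vertices, so $\Omega_0$ is computable in polynomial time.

The forms without $f$ are Boolean for every $\chi$.
Also, $(f+z)(f+z-1)=f(f-1)+z(z-1)+2fz$.
Hence every term $\ell(\ell-1)$ contributes $0$ to $\Psi[\Omega_0]$, and $\Psi[\Omega_0]=-\gamma$.

If $G$ has a proper coloring $\chi_0$, then $\Omega_0$ is the moment matrix of a random vector in $\{0,1\}^n$.
To see this, regard $V$ as a subset of $\F$, and fix a non-zero $\F_3$-linear map $\mathrm{tr}:\F\to\F_3$.
Choose uniformly the four coefficients of a polynomial $\rho$ of degree at most $3$ over $\F$.
Let $\chi(v)=\chi_0(v)+\mathrm{tr}(\rho(v))$.
Let $f=1$ if the three non-constant coefficients of $\rho$ vanish, and $f=0$ otherwise.
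By interpolation, the colors of any set of at most four vertices are independent and uniform.
This gives the entries without $f$.
Moreover $\Pr[f=1]=\gamma$, and, given $f=1$, the coloring $\chi$ is $\chi_0$ shifted by a uniform constant.
It is then proper, and the color of each vertex is uniform.
This gives the remaining entries.

Consequently, if $\Omega_0$ is not positive semidefinite, we conclude that $G$ is not $3$-colorable.
From now on, assume $\Omega_0\succeq0$.

\smallskip
\emph{Making room for errors.}
Let $\kappa\ge1$ be the sum of the absolute values of the coefficients of $\Psi$.
Let $\theta=\gamma/(4\kappa)$ and $r=36n^2/\theta$, which is a polynomially bounded integer.
The uniform distribution on $\{-1,0,1\}^n$ has moment matrix $\Omega_1=\mathrm{diag}(1,\frac23,\dots,\frac23)$.
We output the pair $(\mu,\Gamma)$ whose moment matrix is $\Omega=(1-\theta)\Omega_0+\theta\Omega_1$.
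Clearly $\mu\in[0,1]^n$.
For all $v$,
\[
v^\top\Gamma v=(-v\cdot\mu,v)^\top\,\Omega\,(-v\cdot\mu,v)\ge\tfrac23\theta\|v\|^2,
\]
and the trace of $\Gamma$ is at most $n$.
So the eigenvalues of $\Gamma$ lie in $[1/r,r]$.

Consider a pair within distance $1/r$ of $(\mu,\Gamma)$.
Its moment matrix $\Omega'$ differs from $\Omega$ by at most $4/r=\theta/(9n^2)$ in each entry.
Hence
\[
\Psi[\Omega']\le-(1-\theta)\gamma+\theta\kappa+\theta\kappa\le-\gamma/4<0,
\]
which proves $(ii)$.

For $(i)$, write $\Omega'=(1-\theta)\Omega_0+\theta\Omega_1'$.
The matrix $\Omega'_1$ has top-left entry $1$, and differs from $\Omega_1$ by at most $1/(9n^2)$ in each entry.
It suffices to realize $\Omega_1'$ on $\{-1,0,1\}^n$, since a mixture then realizes $\Omega'$.
Let $\psi$ range over the functions $y_i$, $y_i^2-\frac23$, and $y_iy_j$ with $i<j$.
There are at most $2n^2$ of them, and $|\psi|\le1$.
Under the uniform distribution they have mean $0$, are pairwise orthogonal, and satisfy $\Ex\psi^2\ge\frac29$.
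Let $\delta_\psi$ be the mean that $\Omega'_1$ prescribes for $\psi$, so that $|\delta_\psi|\le1/(9n^2)$.
Then $1+\sum_\psi\delta_\psi\,\psi/\Ex\psi^2$ is non-negative.
It is a probability density with respect to the uniform distribution, and under it each $\psi$ has mean $\delta_\psi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cyclic}}
\begin{proof}
Fix an integer $c\ge100/(q(1-q))$.
Let $L=cr^8$ and $s=\sqrt{q(1-q)L}\ge10r^4$.
Let $T$ be the inverse of the Cholesky factor of $\Gamma$.
Thus $T$ is lower triangular, $T^{-1}T^{-\top}=\Gamma$, and $\|T\|,\|T^{-1}\|\le\sqrt r$.

Choose an integer matrix $B$ with $|B_{ij}-sT_{ij}|\le1$ for $j\le i$, with $B_{i,i+1}=1$, and with all other entries $0$.
Choose $K^0\in\Z^n$ within $1$ of $qL\one-B\mu$ in each coordinate.
Both choices take polynomial time, as they need only the exact rational factorization of $\Gamma$ into triangular and diagonal factors, and approximations of square roots.
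We have $\|B-sT\|\le n\le r$, while the least singular value of $sT$ is at least $s/\sqrt r\ge2r$.
So $B$ is invertible, with
\[
\|B^{-1}\|\le2\sqrt r/s,\qquad\|B\|\le2s\sqrt r .
\]

\emph{The congruence.}
The group $\Z^n/B\Z^n$ has order $M=|\det B|$.
For $j\ge2$, the $j$-th column of $B$ is $\uv_{j-1}+\sum_{i\ge j}B_{ij}\uv_i$.
By downward induction on $j$, the group is therefore generated by $\uv_n$.
The isomorphism onto $\Z/M\Z$ that sends $\uv_n$ to $1$ sends $\uv_i$ to $w_i$, where
\[
w_n\equiv1,\qquad w_{j-1}\equiv-\sum_{i\ge j}B_{ij}w_i\pmod M .
\]
Take these residues in $\{1,\dots,M\}$, and let $b_0=w\cdot K^0$.
Then $y\mapsto K^0+By$ is a bijection from $\Z^n$ onto $\Lambda$.

For $y\in\{-1,0,1\}^n$, each coordinate of $K^0+By$ differs from $qL$ by at most
\[
1+\|B\|\,\|y-\mu\|\le1+4sr\le s^2=q(1-q)L .
\]
Thus the bijection maps $\{-1,0,1\}^n$ into $[0,L]^n$.

\smallskip
\emph{The moments.}
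Let $(\nu,C)$ be within distance $1$ of $\mathcal B_L=(qL\one,s^2I)$.
The vector $K^0+By$ realizes $(\nu,C)$ iff $y$ realizes
\[
(\mu',\Gamma')=\big(B^{-1}(\nu-K^0),\ B^{-1}CB^{-\top}\big).
\]
By Lemma~\ref{lem:gap}, both $(i)$ and $(ii)$ follow if this pair is within distance $1/r$ of $(\mu,\Gamma)$.

The entries of $\nu-K^0-B\mu$ are at most $2$ in absolute value.
So $\|\mu'-\mu\|\le(2\sqrt r/s)\cdot2\sqrt n\le4r/s\le1/r$.
Next, let $P=sB^{-1}$, so that $\|P\|\le2\sqrt r$.
Since $P-T^{-1}=B^{-1}(sT-B)T^{-1}$, we have $\|P-T^{-1}\|\le2r^2/s$.
Finally, $\|C-s^2I\|\le n\le r$.
Therefore
\[
\|\Gamma'-\Gamma\|\le\|P-T^{-1}\|\,\big(\|P\|+\|T^{-1}\|\big)+\|B^{-1}\|^2\,\|C-s^2I\|
\le\frac{6r^{5/2}}{s}+\frac{4r^2}{s^2}\le\frac1r .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tune}}
\begin{proof}
Start with $N_j=N$ for all $j$.
The largest weight is $W=2^JM\ge N^3M^3$.
Since $nL\le N$ and $w_i\le M$, the total weight satisfies $NW\le A\le3NW$.

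\smallskip
\emph{Choosing $b$.}
For $\tau\in[2W,A]$, let $S(\tau)$ and $\lambda(\tau)$ be the values~\eqref{eq:critical} for the target $\tau$.
Define
\[
\varphi(\tau)=\tau-\eps\big(A+(A-\tau)S(\tau)\big)=\big(\lambda(\tau)-\eps\big)\big(A+(A-\tau)S(\tau)\big).
\]
Its derivative
\[
\varphi'(\tau)=1+\eps S(\tau)+\eps(A-\tau)\sum_i\frac{a_i}{(\tau-a_i)^2}
\]
is positive, and it is $O(1)$ for $\tau\ge qA/2$.
For $N$ large, $qA/2\ge2W$, and Lemma~\ref{lem:critical}$(ii)$ gives $\varphi(qA)\le0<\varphi((1+q)A/2)$.
So $\varphi$ has a unique zero $\tau^*$, which lies between these two points.
By binary search, find the largest integer $b\in[2W,A]$ with $b\equiv b_0\pmod M$ and $\varphi(b)\le0$.
It satisfies $\tau^*-M<b\le\tau^*$, and hence
\[
\frac{qA}2\le b\le\frac{(1+q)A}2,\qquad 0\le-\varphi(b)=O(M).
\]

\emph{Adjusting the multiplicities.}
From now on, $b$ is fixed.
For $0\le j\le J-2$ and $x=2^jM$, \emph{move $j$} removes one weight $4x$ and eight weights $x$, and adds six weights $2x$.
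It preserves $A$.
With $u=x/b$, it decreases $S$ by
\[
\frac{4u}{1-4u}+\frac{8u}{1-u}-\frac{12u}{1-2u}=\frac{24u^3}{(1-u)(1-2u)(1-4u)} .
\]
So it increases $\varphi(b)$ by an amount $d_j>0$, equal to $\eps(A-b)$ times this quantity, which does not depend on earlier moves.
As $u=O(1/N)$, the last denominator lies in $[\frac12,1]$ for $N$ large.
Consequently,
\[
d_{j+1}\le16d_j,\qquad d_j=\Theta\big((2^jM)^3/A^2\big).
\]
In particular, $d_{J-2}=\Theta(W/N^2)$, where $W/N^2\ge NM$.
Hence initially $-\varphi(b)<d_{J-2}$, for $N$ large.

For $j=J-3,\dots,0$ in this order, apply move $j$ as many times as possible while keeping $\varphi(b)\le0$.
Before stage $j$ we have $-\varphi(b)<d_{j+1}\le16d_j$.
So the move is applied at most $15$ times, and afterwards $-\varphi(b)<d_j$.
In total, each $N_j$ loses at most $15\cdot9=135$ and gains at most $15\cdot6=90$.
Thus, for $N$ large, all the moves are possible, and $W$ is still the largest weight.

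At the end, $0\le-\varphi(b)<d_0$.
Using $A\ge NW\ge N^4M^3$, we obtain, for $N$ large,
\[
0\le\eps-\lambda\le\frac{d_0}{A}=O\Big(\frac{M^3}{A^3}\Big)=O\Big(\frac1{N^4A^2}\Big)\le\frac1{NA^2}.
\]
In particular $\sqrt\lambda=q+O(1/N)$.
Since $W/b=O(1/N)$, Lemma~\ref{lem:critical}$(ii)$ gives $p_i=q+O(1/N)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:joinfree}, \ref{prop:bipartite}, \ref{prop:few} and~\ref{prop:joinfreeqa}}
Let $p(t)\le p(t')$.
To \emph{nest} $t$ in $t'$ means to extend an interpretation by adding $t$, with conditional probability $p(t)/p(t')$, to the worlds containing $t'$, and to no other world.
If $p(t')=0$, then $t$ is never added.

\begin{proof}[Proof of Propositions~\ref{prop:joinfree} and~\ref{prop:joinfreeqa}]
The \emph{type} of a tuple is the set of relation atoms, in all the constraints of $\IC$, that it matches together with the comparisons on their variables.
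There is a constant number of types.
As the constraints are join-free, whether a set of tuples violates one of them depends only on the types occurring in the set.
Hence a conflicting set has at most one tuple of each type, and it stays conflicting if tuples are replaced by others of the same types.

Let $D_0$ be empty in the case of \cc.
In the case of \qa, let $D_0$ be the bounded set of tuples whose joint presence yields a given answer.
Let $D'$ consist of $D_0$ and of a most probable representative of each type.
Every model of $D^p$ restricts to a model of $D'$.
Conversely, extend a model of $D'$ by nesting each other tuple in the representative of its type.
Given a conflicting set $e$, replace its tuples outside $D'$ by their representatives.
The result is a conflicting set of the same constraint, contained in $D'$, and present whenever $e$ is present.
So the extension is a model of $D^p$.

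Thus consistency, and the range of $\Pr[D_0\subseteq\omega]$, are the same for $D^p$ and $D'$.
They are computed by linear programs with a constant number of variables.
Since a query has polynomially many answers, both statements follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bipartite}]
Every conflicting set consists of a tuple $t$ of the first relation and a tuple $t'$ of the second.
Their overlap is always at least $p(t)+p(t')-1$, so the condition is necessary.
For sufficiency, draw $u$ uniformly from the interval $[0,1]$.
Include a tuple $t$ of the first relation iff $u<p(t)$, and any other tuple $t'$ iff $u>1-p(t')$.
Each conflicting pair then has overlap $\max\{0,p(t)+p(t')-1\}\le1-\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Tuples in different relations, or with different left-hand sides, never conflict.
So each group of tuples with a common left-hand side can be treated separately.
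Within a group, tuples with equal right-hand sides do not conflict with each other, and they conflict with the same other tuples.
It suffices to keep a most probable one of them, because the others can be nested in it.
What remains is an instance of $\ov(\eps)$ with $m\le s$ numbers, where $1-\eps$ is the probability of the FD.

Partition these numbers into at most $k$ classes of equal values $p_h$, with sizes $m_h$.
The instance is positive iff there is a random vector $Y$, with $Y_h\in\{0,\dots,m_h\}$, such that
\[
\Ex Y_h=m_hp_h,\qquad
\Ex[Y_h(Y_h-1)]\le\eps m_h(m_h-1),\qquad
\Ex[Y_hY_{h'}]\le\eps m_hm_{h'}\quad(h\ne h').
\]
Necessity follows by summing over the classes, and sufficiency from Fact~\ref{fact:sym}.
This is a linear program in at most $(m+1)^k$ variables, which proves the first claim.

For the second claim, round every probability down to a multiple of $\delta$, which leaves at most $1+1/\delta$ values, and test the rounded PDB.
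If it is consistent, it is the required modification.
Otherwise the original PDB is inconsistent too, since lowering probabilities preserves consistency.
\end{proof}

\end{document}
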